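\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}

\title{Deciding Stability of Multi-Edge Type Doubly-Generalized LDPC Codes
Over the BEC Is Hard at the Stability Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For unpunctured multi-edge type (MET) doubly-generalized low-density parity-check (LDPC)
ensembles with local minimum distances at least $2$, Paolini, Flanagan, Chiani and Fossorier
expressed the local stability of iterative erasure decoding through the spectral radius of a
matrix. Their test is conclusive unless the radius equals $1$. We prove lower bounds on any
test that also covers this case. With arbitrary component codes, deciding stability is
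coNP-hard, and \#P-hard under Turing reductions, already for one edge type. For ordinary MET
LDPC ensembles with node degrees $2$ and $3$, at erasure probability $4/5$, it is PosSLP-hard,
and the Taylor coefficient that decides stability can have order exponential in the number of
edge types. Matching upper bounds are proved in two settings. For a fixed number of edge types,
a \#P oracle suffices. For bounded component lengths and a simple eigenvalue $1$, the problem
reduces to PosSLP and the deciding order is at most exponential.
\end{abstract}

\section{Introduction}
The stability condition of a low-density parity-check (LDPC) ensemble tells whether
belief-propagation (BP) decoding can remove the last few erasures left by the binary erasure
channel (BEC). For unstructured and for multi-edge type (MET) ensembles it is obtained by
linearizing density evolution \cite{mct}. The same method applies to doubly-generalized LDPC
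(D-GLDPC) codes, whose variable nodes (VNs) and check nodes (CNs) are arbitrary linear codes
\cite{pfc}.

Paolini, Flanagan, Chiani and Fossorier \cite{source} treated MET D-GLDPC ensembles without
punctured bits and with local minimum distances at least $2$. They identified the linearization
as a product $P(\epsilon)C$ of two matrices built from weight-$2$ local codewords, and stated
that the erasure-free state is locally stable if and only if the spectral radius of this product
is less than $1$. The test runs in polynomial time. It is correct whenever the radius differs
from $1$, but at radius $1$ the state may still be attracting, as cycle codes show. This
boundary is natural in code design: some ensembles have their threshold on it \cite{pfc}, and
capacity-achieving LDPC sequences approach it while flattening higher derivatives as well
\cite{flat}. One may therefore ask for an efficient test that covers it.

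Related problems point in both directions. Almost-sure extinction of a multi-type branching
process can be decided in polynomial time, critical case included, although comparing the
extinction probability with a given number is PosSLP-hard \cite{ey}. Asymptotic stability of
general cubic vector fields is NP-hard \cite{ahmadi}, but density evolution is far more special:
it is monotone, and every edge carries messages both ways. Hardness results for stopping sets
\cite{mm} concern individual graphs rather than ensembles. We know of no earlier lower bound for
the local stability of a code ensemble.

In this paper, we show that in the class of ensembles of \cite{source} the boundary case has two
independent sources of difficulty. Long component codes make it coNP-hard and \#P-hard, with a
single edge type. Many edge types make it PosSLP-hard, with only repetition and single
parity-check (SPC) codes of lengths $2$ and $3$. The second construction, carried out at
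$\epsilon=4/5$, also gives ensembles whose density evolution is flat to exponential order. The
tools we borrow are the series inversion behind Shokrollahi's right-regular codes \cite{rr}, the
potential function of density evolution \cite{yedla}, and the repeated-squaring polynomials that
have exponential \L{}ojasiewicz exponent \cite{kollar}. The main step is to realize such
polynomials, and then arbitrary arithmetic programs, exactly as potentials of unpunctured
ensembles.

\section{Preliminary Definitions}
\subsection{Ensembles}
A MET D-GLDPC ensemble has $n_e$ edge types and finitely many VN and CN types. A node type
consists of a binary linear code, with a generator matrix in the case of a VN, and an edge type
for each of its sockets. The node types occur in prescribed proportions, and VN and CN sockets of
equal type are matched at random. The information bits of the VNs are sent over a BEC with
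erasure probability $\epsilon$.

We call a component code \emph{admissible} if it has minimum distance at least $2$ and no idle
bits. An ensemble is admissible if all its components are and no bit is punctured. These are the
hypotheses of \cite{source}. An ensemble is an \emph{ordinary} MET LDPC ensemble if its VNs are
repetition codes and its CNs are SPC codes.

\subsection{Density Evolution}
Let $z_l$ be the erasure probability of a VN-to-CN message on an edge of type $l$, so that
$z=\mathbf 1-I_{EV}$ in the notation of \cite{source}. Density evolution is the recursion
\[
z^{\ell+1}=f(z^\ell),\qquad f=V\circ U,
\]
where $U$ and $V$ are the CN and VN updates. The decoder starts from $z^0=V(\mathbf 1)$.
Inequalities between vectors are entrywise, and $\sigma(\cdot)$ denotes the spectral radius. For
an admissible ensemble and $0<\epsilon<1$, the following properties hold.
\begin{itemize}
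\item[(P1)] The map $f$ is polynomial and nondecreasing on $[0,1]^{n_e}$, and $f(0)=0$. If all
components have length at most $s$, its degree is at most $(s-1)^2$.
\item[(P2)] Its Jacobian at $0$ is $J=P(\epsilon)C$ \cite[Sec.~IV]{source}. Here
$C^{l,m}$ is the average, over CN sockets of type $l$, of the number of weight-$2$ local
codewords that join the socket to one of type $m$. The entry $P^{l,m}(\epsilon)$ is defined in
the same way for VNs, a codeword of input weight $u$ being counted as $\epsilon^u$.
\item[(P3)] All values of $f$ lie in $[0,1)^{n_e}$. For $z\in[0,1)^{n_e}$, the positions of the
zeros in the Jacobian of $f$ at $z$ depend only on the support of $z$.
\end{itemize}
To check (P3), note that the outputs of a VN are known whenever its channel bits are received,
and that an output of a CN is known whenever its other inputs are. Thus $V$ takes values in
$[0,1)^{n_e}$ and $U$ preserves this set. Every entry of $U$ and $V$, and every first partial
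derivative, is a nonnegative combination of probabilities of events in independent erasures. (For
a derivative, the event is that a given input determines whether the output is erased.) When no
erasure is certain, whether such a probability vanishes depends only on which erasures are
possible.

The ensemble is \emph{stable} at $\epsilon$ if $0$ is a local attractor, that is, if all
trajectories that start close enough to $0$ in $[0,1]^{n_e}$ converge to $0$.

\subsection{Critical Ensembles and Flatness}
We call the ensemble \emph{critical} at $\epsilon$ if $\sigma(J)=1$, and \emph{simply critical}
if, in addition, the eigenvalue $1$ is algebraically simple. By the Perron--Frobenius theorem, a
critical ensemble is simply critical exactly when deleting some index from $J$ leaves a matrix
$J'$ with $\sigma(J')<1$. We number that index $1$.

For a simply critical ensemble, fix $z_1=t$. Near the origin, the equations $z_j=f_j(z)$,
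$j\ge2$, have a unique analytic solution $(z_2,\dots,z_{n_e})=\zeta(t)$. Define
\begin{equation}\label{eq:g}
g(t)=f_1(t,\zeta(t))-t .
\end{equation}
The \emph{flatness order} $\kappa$ is the order of vanishing of $g$ at $0$. It equals the
multiplicity of the origin as a solution of $f(z)=z$, so it does not depend on the index chosen.
For one edge type, $g(t)=f(t)-t$.

\subsection{Entropy Polynomials}
Erase each position of a code $\cC$ of length $s$ independently with probability $z$. Let
$H_\cC(z)$ be the expected dimension of the subcode supported on the erased positions. This
polynomial carries the same data as the information function of $\cC$. Its coefficients are
integers of modulus at most $s3^s$. Its lowest term is $A_dz^d$, where $d$ is the minimum
distance and $A_d$ is the number of codewords of weight $d$. A CN with code $\cC$ has average
output erasure probability $h_\cC(z)=H_\cC'(z)/s$ \cite{akt}.

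\subsection{Computational Problems}
The problem \textsc{Stability} asks whether a given admissible ensemble is stable at a given
rational $\epsilon\in(0,1)$. Codes are specified by generator matrices, and proportions by
rational numbers written in binary.

The problem PosSLP asks whether the integer computed from the constant $1$ by a given
straight-line program with operations $+,-,\times$ is positive. It was introduced in
\cite{abkm}, where it is shown to capture polynomial time with unit-cost exact arithmetic. In
particular, comparing sums of square roots reduces to it. It is not known to lie in NP, nor to be
NP-hard.

\section{BP Decoder Stability at the Stability Bound}
We begin with an exact criterion. It is a form of a known fact about monotone systems
\cite{ruffer}.

\begin{lemma}\label{lem:order}
Let $f$ be a continuous nondecreasing map of $[0,1]^n$ into itself with $f(0)=0$. Then $0$ is a
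local attractor if and only if, for some $\tau\in(0,1]$, no $z\ge0$ with $0<\|z\|_1\le\tau$
satisfies $f(z)\ge z$. In that case there are arbitrarily small $z^*$ with positive entries whose
trajectories decrease to $0$.
\end{lemma}
\begin{IEEEproof}
The trajectory of a point with $f(z)\ge z$ is nondecreasing, which proves necessity. For
sufficiency, let $\Sigma=\{z\ge0:\|z\|_1=\tau\}$. By compactness there is $\delta>0$ such that no
$z\in\Sigma$ has $f(z)+\delta\mathbf 1\ge z$. Brouwer's theorem, applied to the rescaling of
$f+\delta\mathbf 1$ onto $\Sigma$, gives $z^*\in\Sigma$ and $\xi>0$ with
$f(z^*)+\delta\mathbf 1=\xi z^*$. Then $z^*$ has positive entries and $\xi<1$, so
$f(z^*)\le z^*$. Its trajectory decreases to a fixed point, which must be $0$, and it dominates
every trajectory starting below $z^*$. The same argument applies to any smaller $\tau$.
\end{IEEEproof}

If $\sigma(J)<1$, then $f$ is a contraction near $0$ and the ensemble is stable. If
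$\sigma(J)>1$, small multiples of a Perron vector satisfy $f(z)\ge z$, and it is not. This is the
content of \cite[Theorem~III.1]{source} away from equality. The equality case must be excluded
from that theorem: the $(2,3)$-regular ensemble at $\epsilon=1/2$ has $f(z)=z-z^2/2$, so it is
both critical and stable. For a simple eigenvalue, the missing case is described as follows.

\begin{theorem}\label{thm:order}
Consider an admissible ensemble with component lengths at most $s$ that is simply critical at
$\epsilon\in(0,1)$. Then $g(t)=\gamma t^\kappa+O(t^{\kappa+1})$ with $\gamma\ne0$ and
\[
2\le\kappa\le(s-1)^{2n_e}.
\]
The ensemble is stable if and only if $\gamma<0$. In that case, every trajectory that converges
to $0$ from a state with positive entries satisfies $\|z^\ell\|=\ell^{-1/(\kappa-1)+o(1)}$.
\end{theorem}

With bounded lengths there are only polynomially many proportions to adjust, so a count of
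parameters would suggest that $\kappa$ is polynomial in $n_e$. It can in fact be exponential.

\begin{theorem}\label{thm:flat}
For every $n\ge1$ there is an unpunctured ordinary MET LDPC ensemble with $7n-3$ edge types, node
degrees $2$ and $3$, and positive design rate, which at $\epsilon=4/5$ is simply critical with
\[
\kappa=2^{n+1}-1 .
\]
Its BP threshold is $4/5$. At the threshold the trajectory of the decoder converges to $0$, but
$z_1^\ell\ge1/50$ for all $\ell\le2^{2^n}$.
\end{theorem}

Hence, for each fixed length bound $s\ge3$, the largest flatness order with at most $n_e$ edge
types is $2^{\Theta(n_e)}$. The next two theorems apply to all tests, whether or not they use
Taylor coefficients.

\begin{theorem}\label{thm:slp}
For each fixed $s\ge3$, \textsc{Stability} restricted to simply critical ensembles with component
lengths at most $s$ is equivalent to PosSLP under polynomial-time many-one reductions. Hardness
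holds at $\epsilon=4/5$ for ordinary MET LDPC ensembles with node degrees $2$ and $3$ and
positive design rate.
\end{theorem}

\begin{theorem}\label{thm:count}
For each fixed rational $\epsilon\in(0,1)$, \textsc{Stability} is coNP-hard under many-one
reductions and \#P-hard under Turing reductions. This holds for critical ensembles of positive
design rate with one edge type, repetition VNs, and at most one CN type that is not an SPC code.
Conversely, for each fixed $n_e$, \textsc{Stability} is solvable in polynomial time with a \#P
oracle, and without an oracle if the component lengths are bounded as well.
\end{theorem}

Thus no necessary and sufficient stability condition for all admissible ensembles can be checked
in polynomial time, unless $\mathrm P=\mathrm P^{\#\mathrm P}$. The proof has two further
consequences. The first says that an exact condition must use the whole information function of a
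check code. The second says that puncturing spreads the difficulty to all channel parameters.

\begin{corollary}\label{cor:swap}
Let $\cC_1,\cC_2$ be admissible codes with the same length and the same number of weight-$2$
codewords, but with $H_{\cC_1}\ne H_{\cC_2}$. For every rational $\epsilon\in(0,1)$ there are two
admissible single-edge type ensembles, critical at $\epsilon$, that differ only in using $\cC_1$
or $\cC_2$ as a check code, and exactly one of which is stable.
\end{corollary}

\begin{corollary}\label{cor:punct}
Allow punctured bits, and keep all components admissible. It is then coNP-hard, and \#P-hard under
Turing reductions, to distinguish single-edge type ensembles that are stable at every
$\epsilon\in(0,1)$ from those that are stable at none.
\end{corollary}

\section{Proofs}
\subsection{Proof of Theorem \ref{thm:order}}
Write $z=(t,\bar z)$ and $\psi_t(\bar z)=(f_j(t,\bar z))_{j\ge2}$. Since $\sigma(J')<1$, there is
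a weighted maximum norm in which, for all small $t\ge0$, the maps $\psi_t$ are uniform
contractions of a fixed small box with lower corner $0$. The fixed point $\zeta(t)$ is the limit
of the iterates of $0$, so it is nonnegative and nondecreasing in $t$. Put $Z(t)=(t,\zeta(t))$,
so that
\begin{equation}\label{eq:curve}
f(Z(t))=(t+g(t),\zeta(t)).
\end{equation}
The Schur complement formula gives $g'(0)=-\det(I-J)/\det(I-J')=0$. Hence $\kappa\ge2$.

\emph{The order is finite.} Suppose that $g\equiv0$, so that $Z(t)$ is a curve of fixed points.
By analyticity, for small $t>0$ it has a constant support $S_0$, on which its derivative is
positive. Consider the points of $[0,1)^{n_e}$ with support $S_0$. For $i,j\in S_0$, draw an arc
$i\to j$ if $\partial f_i/\partial z_j>0$ at these points, which is unambiguous by (P3). Let $S$
consist of $1$ and the indices reachable from it. At these points $f_S$ is a function of $z_S$
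alone. Denote its Jacobian by $J_S$, the matrix obtained by deleting index $1$ by $J_S'$, and the
first column of $J_S$ without its first entry by $b$. Differentiating the fixed-point equations
gives
\begin{equation}\label{eq:tangent}
\frac{d}{dt}Z_{S\setminus\{1\}}=(I-J_S')^{-1}b .
\end{equation}
The left side is positive, so index $1$ is reachable from every index of $S$. Therefore $J_S$ is
irreducible throughout $(0,1)^S$.

Let $(0,t^*)$ be the maximal interval to which $Z_S$ extends as an analytic curve of fixed points
of $f_S$ in $(0,1)^S$, with $Z_1=t$ and positive derivative. The derivative is a positive
eigenvector of $J_S$ with eigenvalue $1$, so $\sigma(J_S)=1$ along the curve. As $t\uparrow t^*$,
the curve increases to a fixed point, which lies in $(0,1)^S$ by (P3). There $\sigma(J_S)=1$ by
continuity, and $\sigma(J_S')<1$ by irreducibility. The implicit function theorem extends the
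solution of the equations indexed by $S\setminus\{1\}$ analytically beyond $t^*$. Its derivative
stays positive by \eqref{eq:tangent}, and the first equation continues to hold by analyticity.
This contradicts maximality.

So $g\not\equiv0$, and the origin is an isolated complex solution of $f(z)=z$. By B\'ezout's
inequality \cite[Sec.~12.3]{fulton}, the multiplicity of an isolated solution is at most the
product of the degrees of the equations. With (P1), this bounds $\kappa$.

\emph{The sign decides.} If $\gamma>0$, then $f(Z(t))\ge Z(t)$ for all small $t>0$, and the
ensemble is not stable. Let $\gamma<0$, and suppose that a small $z=(t,\bar z)\ge0$ has
$f(z)\ge z$. The iterates of $\bar z$ under $\psi_t$ increase to $\zeta(t)$, so $z\le Z(t)$. Then
$t\le f_1(z)\le t+g(t)$, which forces $t=0$ and $z=0$. Lemma~\ref{lem:order} gives stability.

\emph{The rate.} When $g(t)\le0$, \eqref{eq:curve} gives $f(Z(t))\ge Z(t+g(t))$. Consequently
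\begin{equation}\label{eq:compare}
z^0\ge Z(t_0)\ \Longrightarrow\ z^\ell\ge Z(t_\ell),\qquad t_{\ell+1}=t_\ell+g(t_\ell).
\end{equation}
For small $t_0>0$, the increments of $t_\ell^{1-\kappa}$ tend to $(\kappa-1)|\gamma|$. This
proves the lower bound.

For the upper bound it suffices to treat the decreasing trajectory of a small $z^*$ from
Lemma~\ref{lem:order}. Once $z_1^\ell\le t$, the contraction $\psi_t$ brings the other
coordinates below $\zeta(t)+t^{\kappa+1}\mathbf 1$ in $O(\log(1/t))$ iterations. One iteration
later, $z_1\le t+g(t)/2$. Passing from the bound $t$ to the bound $t/2$ therefore takes
$O(t^{1-\kappa}\log(1/t))$ iterations, after which $\|z\|=O(t)$. Summing over dyadic values of
$t$ completes the proof. \hfill$\square$

\subsection{Ensembles With a Prescribed Potential}
In this subsection and the next two, all constructions use $\epsilon=4/5$. Some edge types are
called \emph{main}. Every edge of a main type ends in a degree-$2$ VN whose two sockets have that
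type. Its other end is an \emph{open} CN socket of one of the five \emph{blocks} below. A block
is either a single CN, or a transmitted VN together with its adjacent CNs, all of whose remaining
sockets are open. All VNs are repetition codes and all CNs are SPC codes.
\begin{center}
\begin{tabular}{cll}
Block & Structure & Polynomial\\ \hline
1 & CN of degree $2$ & $H_1=ab$\\
2 & CN of degree $3$ & $H_2=ab+bc+ca-abc$\\
3 & VN with CNs of degrees $2,2,2$ & $H_3=\epsilon\,abc$\\
4 & VN with CNs of degrees $3,2,2$ & $H_4=ab+\epsilon(a+b-ab)cd$\\
5 & VN with CNs of degrees $3,3$ & $H_5=ab+cd+\epsilon(a+b-ab)(c+d-cd)$
\end{tabular}
\end{center}
The arguments of $H_k$ are the erasure probabilities entering the open sockets. Once the internal
messages have been updated, the erasure probability leaving an open socket is the corresponding
partial derivative of $H_k$. In Block 4, for instance, the outputs at $a$ and $c$ are
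$b+(1-b)\epsilon cd$ and $\epsilon(a+b-ab)d$. Put
\[
\Phi_k(a,b,\dots)=H_k(a,b,\dots)-\tfrac58(a^2+b^2+\cdots),
\]
where $5/8=1/(2\epsilon)$. Let $\cK$ be the set of nonnegative rational combinations of the
polynomials $\Phi_k(z_{l_1},z_{l_2},\dots)$, where indices may repeat.

A representation of $L\in\cK$ defines an admissible ordinary MET LDPC ensemble with degrees $2$
and $3$. Each variable that occurs is a main type. Each term prescribes a block, the types of its
open sockets, and its multiplicity. Each internal edge of that block receives a new edge type of
its own.

Let $z$ and $w$ be the VN-to-CN erasure probabilities on main and internal types. Every CN has at
most one internal socket, so density evolution has the form $(z,w)\mapsto(F(z,w),\omega(z))$. Let
$E_l$ be the number of open sockets of type $l$, counted with multiplicity. The derivative
property of the $H_k$ gives
\begin{equation}\label{eq:grad}
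F_l(z,\omega(z))=z_l+\frac{\epsilon}{E_l}\,\frac{\partial L}{\partial z_l}(z).
\end{equation}

\begin{lemma}\label{lem:pot}
Suppose that the quadratic part of $L\in\cK$ is negative semidefinite, and that its kernel is a
line not contained in $\{z_1=0\}$. For small $t$, let $\Lambda(t)$ be the maximum of $L$ with
$z_1=t$ and the other variables in a fixed small ball about $0$. Then the ensemble is simply
critical and $g=(\epsilon/E_1)\Lambda'$. In particular, it is stable if and only if
$\Lambda(t)<0$ for all small $t>0$.
\end{lemma}
\begin{IEEEproof}
The Jacobian of \eqref{eq:grad} at $0$ is the nonnegative matrix
\[
\hat J=F_z+F_w\omega_z=I+\epsilon\,\mathrm{diag}(E_l)^{-1}\nabla^2L(0).
\]
Its eigenvalues are real and the largest is $1$, so $\sigma(\hat J)=1$. Deleting index $1$ makes
the Hessian negative definite, so $\sigma(\hat J')<1$. A number $\xi\ge1$ is an eigenvalue of the
full Jacobian $J$ if and only if it is an eigenvalue of $F_z+F_w\omega_z/\xi$. This matrix lies
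entrywise between $0$ and $\hat J$, and equals $\hat J$ for $\xi=1$. Hence $\sigma(J)=1$. The
same argument with index $1$ deleted gives $\sigma(J')<1$.

On the curve $Z(t)$ we have $w=\omega(z)$ and $\partial L/\partial z_l=0$ for $l\ne1$. Near the
origin $L$ is strictly concave in these variables, so the curve attains $\Lambda(t)$. Thus
$\Lambda'=\partial L/\partial z_1$ along it. Now apply \eqref{eq:grad} and
Theorem~\ref{thm:order}.
\end{IEEEproof}

We will use two rules for producing elements of $\cK$. All coefficients are rational.
\begin{itemize}
\item[(K1)] A form $\sum_{i<j}p_{ij}z_iz_j-\sum_ip_iz_i^2$, with $p_{ji}=p_{ij}$, lies in $\cK$
if $p_{ij}\ge0$ and $p_i\ge\frac58\sum_{j\ne i}p_{ij}$ for all $i,j$. Use $\Phi_1(z_i,z_j)$ for
the mixed terms and $\Phi_1(z_i,z_i)=-z_i^2/4$ for the rest.
\item[(K2)] If $R$ has only monomials of degrees $3$ and $4$, then $R+q\in\cK$ for some quadratic
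form $q$ in the same variables. Indeed, the top terms of $\Phi_4,\Phi_5$ are $\mp\epsilon abcd$,
and those of $\Phi_2,\Phi_3$ are $-abc$ and $\epsilon abc$. Match the quartic terms first and the
cubic terms next. The multiplicities and the coefficients of $q$ have total modulus
$O(\|R\|_1)$, where $\|R\|_1$ is the sum of the moduli of the coefficients of $R$.
\end{itemize}

\subsection{Proof of Theorem \ref{thm:flat}}
Let $\alpha=2/25$, set $z_{n+1}=0$, and define
\[
L_n=-\sum_{i=1}^n r_i^2,\qquad r_i=z_i^2-\alpha z_{i+1}.
\]
Direct substitution gives
\begin{align}
\tfrac54\Phi_4(z,z,z,z)+2\Phi_2(z,z,z)&=\tfrac38z^2-z^4,\label{eq:id1}\\
\tfrac15\Phi_3(z,z,y)&=2\alpha z^2y-\tfrac14z^2-\tfrac18y^2.\label{eq:id2}
\end{align}
Sum \eqref{eq:id1} over $z=z_i$ for $i\le n$, and \eqref{eq:id2} over $(z,y)=(z_i,z_{i+1})$ for
$i<n$. The result is
\begin{equation}\label{eq:surplus}
L_n+\tfrac18z_1^2+\tfrac14z_n^2+\alpha^2\sum_{i=2}^nz_i^2\ \in\ \cK .
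\end{equation}
Copies of Block 1 remove any part of the surplus squares. Hence
\begin{equation}\label{eq:slack}
L_n+\nu z_1^2\in\cK\qquad\text{for all rational }\nu\in[0,1/8].
\end{equation}
Take $\nu=0$. The ensemble has $n$ main types and $3n+3(n-1)$ internal types. Count each open
socket as half a VN. Then Blocks 1--4 contribute $0,\frac12,-\frac12,0$ to the number of VNs
minus the number of CNs. The total is $n-(n-1)/10$, so the design rate is positive. The quadratic
part of $L_n$ is $-\alpha^2\sum_{i\ge2}z_i^2$, so the ensemble is simply critical by
Lemma~\ref{lem:pot}.

The nonnegative solutions of $\partial L_n/\partial z_i=0$, $2\le i\le n$, are given by
\begin{equation}\label{eq:back}
r_n=z_n^2,\qquad r_{i-1}=\frac{2z_ir_i}{\alpha},\qquad z_{i-1}=\sqrt{\alpha z_i+r_{i-1}} .
\end{equation}
They form a single curve, on which all coordinates increase continuously and strictly from $0$
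with $z_n$. Parametrize it by $t=z_1$. By \eqref{eq:back},
\[
z_i\le\alpha(t/\alpha)^{2^{i-1}},
\]
and the two sides are asymptotically equal as $t\to0$, because $r_{i-1}=o(z_i)$. Together with
$w=\omega(z)$, this curve extends $Z(t)$, and \eqref{eq:curve} holds on it with
\begin{equation}\label{eq:gflat}
g(t)=-\frac{4\epsilon}{E_1}z_1r_1
=-\frac{4\epsilon}{E_1}\Big(\frac2\alpha\Big)^{n-1}z_1z_2\cdots z_n\cdot z_n^2 .
\end{equation}
Its order of vanishing is $\kappa=(2^n-1)+2^n$, as claimed.

Every fixed point lies on this curve, and $g(t)<0$ for $t>0$. So $0$ is the only fixed point, and
the nonincreasing trajectory of the decoder converges to it. By monotonicity, decoding also
succeeds at smaller erasure probabilities. At larger ones $\sigma(J)>1$, so the trajectory stays
above a nonzero point with $f(z)\ge z$. The threshold is therefore $4/5$.

Finally, let $t\le\alpha/2$. Since $E_1>1$ and $n+1\le2^n$, \eqref{eq:gflat} gives
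\[
|g(t)|\le2^{n+1}\alpha^3\,2^{-\kappa}\le2\alpha^3\,2^{-2^n}\le\tfrac{\alpha}{4}\,2^{-2^n}.
\]
The decoder starts at $\epsilon\mathbf 1\ge Z(\alpha/2)$. By \eqref{eq:compare},
$z_1^\ell\ge\alpha/4=1/50$ for $\ell\le2^{2^n}$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:slp}}
\emph{Hardness.} Given a program for an integer $N_0$, append operations so that the last one
computes $N=1-2N_0$. Then $N\ne0$, and $N<0$ exactly when $N_0>0$. Let $k$ be the number of
operations, and put $m=2k$ and $n=k+1$.

We first make all operations quadratic. Let $x$ be a variable and $\mu>0$ a small rational number.
Represent the constant $1$ by the pair $(x,x)$. If two operands are represented by $(a,b)$ and
$(a',b')$, represent their product by $(\mu aa',\mu bb')$, and their sum or difference by
$(\mu(ab'\pm a'b),\mu bb')$. Listing the new entries in order gives equations
\[
u_j=\mu\,q_j(x,u_1,\dots,u_{j-1}),\qquad 1\le j\le m,
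\]
where each $q_j$ is a quadratic form with $\|q_j\|_1\le2$. By induction on the operations, their
solution satisfies
\begin{equation}\label{eq:output}
u_{m-1}=N\mu^{d-1}x^d,\qquad u_m=\mu^{d-1}x^d
\end{equation}
for some $d\le2^k$.

Take main types $z_1,\dots,z_n,v_1,\dots,v_m$. From now on put $x=z_1$ and $u_j=v_j-x/2$. This
shift lets nonnegative erasure probabilities encode numbers of either sign. Define
\[
e_j=u_j-\mu q_j,\qquad
M=-\sum_je_j^2+\frac1{10m}\Big(\sum_je_j\Big)^2+\mu\,x\,u_{m-1}u_m .
\]
Let $M_0$ be the value of $M$ at $\mu=0$, which is also its quadratic part. In the notation of
(K1), the form $M_0-mx^2$ in $x,v_1,\dots,v_m$ has coefficients
\[
p_{v_iv_j}=\frac1{5m},\qquad p_{xv_j}=\frac9{10},\qquad
p_{v_j}=1-\frac1{10m},\qquad p_x=\frac{49m}{40}.
\]
All inequalities of (K1) hold with slack at least $1/(5m)$. The remainder $R=M-M_0$ has only
cubic and quartic terms, and $\|R\|_1=O(\mu m)$. Choose $q$ by (K2), and let $\mu=\mu_0/m^2$ for
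a small enough absolute constant $\mu_0$. Then $M_0-mx^2-q$ still satisfies (K1). Adding $R+q$
gives $M-mx^2\in\cK$. By \eqref{eq:slack},
\[
L=L_n+\theta M=(L_n+\theta mx^2)+\theta(M-mx^2)\in\cK
\]
for every rational $0<\theta\le1/(8m)$. The blocks of the first summand have at least one more VN
than CNs, and those of the second have total multiplicity $O(\theta m)$. A small enough $\theta$
of order $1/m$ therefore keeps the design rate positive. The ensemble is constructed in
polynomial time.

The quadratic part of $L$ is negative semidefinite. It vanishes exactly when
$z_2=\dots=z_n=0$ and $u=0$, so Lemma~\ref{lem:pot} applies.

Suppose that $N>0$. Given a small $x>0$, choose the other variables so that $e=0$ and
$r_1=\dots=r_{n-1}=0$. By \eqref{eq:output},
\[
\Lambda(x)\ge\theta N\mu^{2d-1}x^{2d+1}-O\big(x^{2^{n+1}}\big).
\]
This is positive because $2d+1<2^{n+1}$, and the ensemble is not stable.

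Suppose that $N<0$. Each $u_j$ is a polynomial in $x$ and $e$, so near the origin
\eqref{eq:output} holds up to errors $O(\|e\|)$, in the Euclidean norm. Thus there are constants
$a_1,a_2>0$, depending on the instance, such that for $x>0$
\[
M\le-\tfrac9{10}\|e\|^2-a_1x^{2d+1}+a_2\big(x^{d+1}\|e\|+x\|e\|^2\big).
\]
Since $a_2x^{d+1}\|e\|\le\|e\|^2/4+a_2^2x^{2d+2}$, the right side is negative for small $x>0$.
Also $L_n\le0$. Hence $\Lambda(x)<0$, and the ensemble is stable. So it is stable exactly when
$N_0>0$.

\emph{Reduction to PosSLP.} We use Newton's method, in the manner of \cite{abkm}. For bounded
lengths, $U$ and $V$ can be written out in polynomial time, and an index with $\sigma(J')<1$ can
be found by rational linear algebra. Starting from $\zeta^{(0)}=0$, put
\[
\zeta^{(i+1)}=\zeta^{(i)}+\big(I-D\psi_t(\zeta^{(i)})\big)^{-1}
\big(\psi_t(\zeta^{(i)})-\zeta^{(i)}\big).
\]
The inverse exists over $\mathbb Q[[t]]$ because $I-J'$ is invertible, and
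$\zeta^{(i)}\equiv\zeta\pmod{t^{2^i}}$. After $O(n_e)$ steps, $2^i>(s-1)^{2n_e}$. By
Theorem~\ref{thm:order}, the rational function $f_1(t,\zeta^{(i)})-t$ then has leading term
$\gamma t^\kappa$.

Compute the inverses by Cramer's rule, using division-free programs of polynomial size for
determinants \cite{berk}, and carry numerators and denominators separately. The product of the
final numerator and denominator is a polynomial $G\in\mathbb Z[t]$ whose lowest nonzero
coefficient has the sign of $\gamma$. It is computed from $1$ and $t$ by a program of polynomial
length $b$, so $\|G\|_1\le2^{2^b}$. Hence $G(2^{-2^{b+1}})$ has the sign of $\gamma$. The
denominator of this argument is obtained by repeated squaring. Carrying numerators and
denominators once more yields a program for an integer with the sign of $-\gamma$.
\hfill$\square$

\subsection{Proof of Theorem \ref{thm:count} and of the Corollaries}
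The following lemma makes an ensemble compare a check code with a prescribed polynomial.

\begin{lemma}\label{lem:test}
Let $\epsilon\in(0,1]$ be rational, let $s\ge2$, and let $p\in\mathbb Q[z]$ satisfy $p(0)=0$ and
$\deg p<s$. In time polynomial in $s$, $1/\epsilon$ and the bit length of the data, one can
construct a single-edge type ensemble with repetition VNs, one SPC type, and one unspecified CN
type of length $s$, with the following property. Insert any admissible code $\cC$ of length $s$
with $h_\cC\ne p$, and let $\Delta z^k$ be the lowest nonzero term of $h_\cC-p$. Then the design
rate is positive, the ensemble is stable at $\epsilon$ if and only if $\Delta<0$, and it is
critical if $k\ge2$.
\end{lemma}
\begin{IEEEproof}
Let $a=\lceil(s+1)/\epsilon\rceil$ and
\[
\varphi(z)=(1-\eta)\big(1-(1-z)^a\big)+\eta\,p(z).
\]
Let $\sum_{j\ge1}c_j(\eta)y^j$ be the compositional inverse of $\varphi$. For $\eta=0$ it is
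$1-(1-y)^{1/a}$, whose coefficients
\[
c_j(0)=\frac1{aj}\prod_{i=1}^{j-1}\Big(1-\frac1{ai}\Big)
\]
lie in $(0,1/a]$. Thus the strict inequalities
\begin{equation}\label{eq:ineq}
c_j(\eta)>0\ \ (j<s),\qquad\sum_{j<s}c_j(\eta)<\epsilon,\qquad
\frac1{a+1}+\eta<\frac1{s+1}
\end{equation}
hold at $\eta=0$. By Lagrange inversion, each $c_j$ with $j<s$ is a rational function of $\eta$
of polynomial degree and bit length, with denominator $\varphi'(0)^{2j-1}$. A nonzero root of a
polynomial of this size has modulus at least $2^{-\mathrm{poly}}$. Repeated halving therefore
finds, in polynomial time, a rational $\eta>0$ satisfying \eqref{eq:ineq}.

Attach a fraction $\eta$ of the edges to $\cC$ and the rest to SPC codes of length $a+1$. Give
the VNs the edge-perspective degree distribution
\[
\lambda(y)=\frac1\epsilon\sum_{j<s}c_jy^j+\Big(1-\frac1\epsilon\sum_{j<s}c_j\Big)y^s .
\]
Per edge, there are at least $1/(s+1)$ VNs and at most $1/(a+1)+\eta$ parity checks, so the
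design rate is positive. Since $\epsilon\lambda(\varphi(z))=z+O(z^s)$ and $1\le k<s$,
\begin{equation}\label{eq:test}
f(z)=\epsilon\lambda\big(\varphi(z)+\eta(h_\cC(z)-p(z))\big)
=z+c_1\eta\Delta z^k+O(z^{k+1}).
\end{equation}
Lemma~\ref{lem:order} completes the proof.
\end{IEEEproof}

\emph{coNP-hardness.} It is NP-complete to decide whether a given binary linear code has minimum
distance $d\le w$ \cite{vardy}. After deleting idle bits and settling easy cases directly, we may
assume $d\ge3$ and $2\le w<s$, where $s$ is the length. Apply Lemma~\ref{lem:test} with
$p=2^sz^w$. The lowest term of $h_\cC$ is $(dA_d/s)z^{d-1}$, and its coefficient lies in
$(0,2^s)$. Hence the ensemble is critical, and it is stable exactly when $d>w$.

\emph{\#P-hardness.} Write $H_\cC=\sum_{j=2}^s\beta_jz^j$. The coefficient $\beta_2$ is the
number of weight-$2$ codewords and is easily found. Suppose that $\beta_2,\dots,\beta_{j-1}$ are
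known, where $3\le j\le s$. For $K\in\mathbb Z+\frac12$, apply Lemma~\ref{lem:test} with
\[
p(z)=\frac1s\,\frac{d}{dz}\Big(\sum_{i<j}\beta_iz^i+Kz^j\Big).
\]
The ensemble is critical, and it is stable exactly when $\beta_j<K$. As $|\beta_j|\le s3^s$,
binary search determines all of $H_\cC$ with $O(s^2)$ queries.

Now let $\cC$ be the cycle code of a loopless graph, and let $\cC^+$ be the cycle code after
adding an edge between two distinct vertices $u,v$. Deleting idle bits does not change the
entropy polynomials, and leaves each code admissible or empty. So both polynomials can be
computed. Their difference $H_{\cC^+}(z)-H_\cC(z)$ is $z$ times the probability that the erased
edges of the original graph connect $u$ to $v$. Its value at $z=1/2$ gives the number of edge
sets connecting $u$ to $v$, and computing this number is \#P-complete \cite{valiant}.

\emph{Upper bounds.} For fixed $n_e$, each component has polynomially many values of its
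multi-type information function, or of its split version in the case of a VN. Each value is a sum
of ranks of submatrices, hence a \#P function of the input. These values give the coefficients of
$U$ and $V$ \cite[Sec.~III]{source}. So $f$ can be expanded in polynomial time with a \#P oracle,
and by direct enumeration if the lengths are bounded. The criterion of Lemma~\ref{lem:order} is
then a first-order sentence over the reals in $n_e+1$ variables. For a fixed number of variables,
such sentences are decidable in time polynomial in their size and degree \cite{renegar}. This
proves Theorem~\ref{thm:count}.

For Corollary~\ref{cor:swap}, apply Lemma~\ref{lem:test} with $p=(h_{\cC_1}+h_{\cC_2})/2$. The
two codes give opposite values of $\Delta$, and $k\ge2$.

For Corollary~\ref{cor:punct}, construct the ensemble of Lemma~\ref{lem:test} with parameter
$\epsilon=1$, and puncture all VNs of degree at most $s$. The channel now affects only the
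coefficient of $y^s$ in the VN update. So the expansion on the right of \eqref{eq:test} holds for
every erasure probability, and both reductions apply unchanged. \hfill$\square$

\section{Examples}
We give a small instance of each of the two mechanisms.

\begin{example}
Let $\cC_1$ be generated by $110000$, $001100$, $000011$, and let $\cC_2$ be generated by
$110000$, $101000$, $111111$. Both have weight enumerator $1+3X^2+3X^4+X^6$, while
\[
H_{\cC_1}=3z^2,\qquad H_{\cC_2}=3z^2-z^3+z^3\big(1-(1-z)^3\big).
\]
Take one edge type and $\lambda(y)=\frac45y+\frac15y^2$. Attach half of the edges to length-$3$
SPC codes and half to $\cC_i$. The design rate is $3/28$. At $\epsilon=5/6$,
\[
f(z)=z+\tfrac1{24}z^2+O(z^3)\ \text{ for }\cC_1,\qquad
f(z)=z-\tfrac18z^2+O(z^3)\ \text{ for }\cC_2 .
\]
Only the second ensemble is stable. Thus even the full weight enumerators of the components do
not determine stability.
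\end{example}

\begin{example}
For $n=1$, the ensemble of Theorem~\ref{thm:flat} uses Blocks 1, 2 and 4 with multiplicities
$3/2$, $2$ and $5/4$. Then $E_1=14$ and $g(t)=-\frac8{35}t^3$. For $n=2$ we have $E_1=62/5$, and
\eqref{eq:gflat} gives
\[
g(t)=-\frac{25^4}{31}\,t^7+O(t^8).
\]
Each further group of seven edge types replaces $\kappa$ by $2\kappa+1$. With $46$ edge types,
$\kappa=255$. Density evolution at the threshold then converges to zero, but at least $2\%$ of
the VN-to-CN messages of type $1$ are still erased after $2^{128}$ iterations.
\end{example}

\section{Conclusion}
For admissible MET D-GLDPC ensembles, the spectral radius test of \cite{source} decides stability
everywhere except at the stability bound itself. We have shown that this exception cannot be
removed by a polynomial-time test unless $\mathrm P=\mathrm P^{\#\mathrm P}$. Removing it just
for ordinary MET LDPC ensembles with degrees $2$ and $3$ would put PosSLP in P. When puncturing
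is allowed, the first of these obstructions extends to all channel parameters at once.

Two questions remain. The bounded-degree constructions were given at $\epsilon=4/5$, and we have
not shown that analogues exist at every erasure probability. Also, for bounded lengths and many
edge types, our upper bounds require the eigenvalue $1$ to be simple, and the problem may be
harder without this assumption.

\end{document}
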